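# Adaptive estimation of linear functionals at no cost under any performance measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine estimator is given over a convex parameter space. It may be replaced only by an estimator whose absolute error is stochastically no larger at every parameter point. The smallest maximum risk that can then be reached over a convex subset is determined up to constants. Under mean squared error it involves the cube of the between-class modulus of continuity. This decides when fixed length confidence intervals can be recentred on an adaptive estimator without losing coverage at any point or level.

*Keywords:* adaptive estimation; confidence intervals; modulus of continuity; stochastic domination; white noise model

## 1. Introduction

The theory of adaptation for linear functionals is most complete in the Gaussian models

$$dY(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad -\tfrac12\le t\le \tfrac12, \tag{1}$$

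and

$$Y(i)=f(i)+n^{-1/2}z_i,\qquad i\in\mathcal M, \tag{2}$$

with $W$ a Brownian motion and the $z_i$ independent standard normal variables. In both models $f$ lies in a Hilbert space $H$, and an affine estimator $c+\langle k,Y\rangle$ is normal with standard deviation $\|k\|/\sqrt n$. For a linear functional $T$ and convex spaces $\mathcal F_1\subset\mathcal F_2$, the between-class modulus is

$$\omega_+(\epsilon,\mathcal F_1,\mathcal F_2)=\sup\{|Tf-Tg|:\ \|f-g\|\le\epsilon,\ g\in\mathcal F_1,\ f\in\mathcal F_2\}. \tag{3}$$

Write $\omega(\epsilon,\mathcal F)=\omega_+(\epsilon,\mathcal F,\mathcal F)$. The minimax mean squared error over $\mathcal F$ has order $\omega^2(1/\sqrt n,\mathcal F)$, and affine estimators attain this order (Donoho and Liu 1991; Donoho 1994). Throughout, the moduli are finite and $T$ is not constant on the largest space.

Cai and Low (2005a) showed that a gain under one performance measure can force a loss under another. Small mean squared error over $\mathcal F_1$ may inflate the probabilistic error over $\mathcal F_2$, and so lengthen any confidence interval centred on the estimator. This suggests a question. *How much can be gained over $\mathcal F_1$ if nothing may be lost, under any performance measure, at any point of $\mathcal F_2$?*

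Say that a possibly randomized estimator $\hat T$ *dominates* $X$ on $\mathcal F_2$ if

$$P_f(|\hat T-Tf|\le r)\ \ge\ P_f(|X-Tf|\le r)\qquad\text{for all } r\ge0,\ f\in\mathcal F_2. \tag{4}$$

Equivalently, its risk function is nowhere larger for any loss that is nondecreasing in the absolute error.

Suppose that $X$ is a rate-optimal affine estimator over $\mathcal F_2$ and that this rate is algebraic. We show that the smallest maximum mean squared error over $\mathcal F_1$ subject to (4) has order

$$\omega^2\Big(\frac1{\sqrt n},\mathcal F_1\Big)+\frac{\omega_+^3\big(1/\sqrt{n\ln\gamma_n},\,\mathcal F_1,\mathcal F_2\big)}{\omega(1/\sqrt n,\mathcal F_2)},\qquad \gamma_n=\max\Big\{e,\ \frac{\omega(1/\sqrt n,\mathcal F_2)}{\omega_+(1/\sqrt n,\mathcal F_1,\mathcal F_2)}\Big\}. \tag{5}$$

In the usual adaptation bounds the between-class modulus is squared and the logarithm raises the noise level. Here the modulus is cubed and the logarithm lowers the noise level.

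Section 2 gives this result for every power loss and every $n$. Section 3 turns to confidence intervals and constructs explicit dominating estimators, including one that adapts over a whole nested family. Proofs are collected in Section 4.

## 2. Risk bounds under a domination constraint

We first recall the related work on adaptation and on domination. The main theorem and an example follow.

### 2.1. Adaptation and domination

Lepski (1990) found that adaptation over Lipschitz classes costs a logarithmic factor, and Brown and Low (1996) traced the cost to a two-point inequality. Cai and Low (2005b) determined the cost for any two convex spaces. When $\omega_+(\epsilon,\mathcal F_1,\mathcal F_2)$ is smaller than $\omega(\epsilon,\mathcal F_2)$ by a power of $\epsilon$, they attain both minimax rates. Their guarantee concerns maximum mean squared error and holds up to a constant factor, so it does not give (4).

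The negative results of Cai and Low (2005a) concern the opposite case. Their Condition A makes these two moduli comparable for nested spaces. Under it, the centre of a rate-optimal interval over $\mathcal F_2$ cannot converge faster in mean squared error over $\mathcal F_1$.

Criterion (4) is the universal domination of Hwang (1985). Kelly (1989) established it for isotonic regression. Hwang and Peddada (1994) used it to recentre intervals under order restrictions, and Rueda and Salvador (1995) treated normal means subject to a linear inequality. Our Lemma 2 belongs to this line of work. Sacks and Strawderman (1982) gave nonlinear improvements of linear minimax estimators under mean squared error. The rates of convergence attainable under (4) do not appear to have been studied.

### 2.2. The smallest risk over a subset

Let $X$ be an affine estimator with standard deviation $a>0$, and suppose that

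$$\sup_{f\in\mathcal F_2}|E_fX-Tf|\le\kappa a. \tag{6}$$

Some condition of this kind is needed, since the constant estimator $Tf_0$, with $f_0\in\mathcal F_2$, is dominated only by itself. For $p>0$ define

$$R_p(X)=\inf\Big\{\sup_{f\in\mathcal F_1}E_f|\hat T-Tf|^p:\ \hat T\text{ dominates }X\text{ on }\mathcal F_2\Big\}.$$

**Theorem 1.** *Let $\mathcal F_1\subset\mathcal F_2$ be nonempty and convex, and let $X$ satisfy (6). Put $\gamma=\max\{e,\ a/\omega_+(1/\sqrt n,\mathcal F_1,\mathcal F_2)\}$. Then, for every $n$ and $p>0$,*

$$R_p(X)\ \asymp\ \omega^p\Big(\frac1{\sqrt n},\mathcal F_1\Big)+\frac1a\,\omega_+^{p+1}\Big(\frac1{\sqrt{n\ln\gamma}},\mathcal F_1,\mathcal F_2\Big), \tag{7}$$

*with constants depending only on $p$ and $\kappa$.*

The extra power has a simple source. For small $v$, the estimator $X$ falls within $v$ of $Tf$ with probability of order $v/a$. A dominating estimator must do the same at every $f\in\mathcal F_2$. This includes points that are hard to distinguish from some $g\in\mathcal F_1$ with $|Tf-Tg|=2v$, and the cost at $g$ is then of order $v^p\cdot v/a$. The main content of the theorem is that the constraints (4) force nothing more.

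**Remark.** The proof also covers probabilistic error. Let $z_\alpha$ be the upper $\alpha$ point of the standard normal distribution. The dominating estimator constructed there satisfies, for all $\alpha\in(0,1)$,

$$\sup_{f\in\mathcal F_1}P_f\Big(|\hat T-Tf|>(1+\sqrt3\,z_{\alpha/2})\,\omega(1/\sqrt n,\mathcal F_1)\Big)\le\alpha+\frac C\gamma. \tag{8}$$

Adaptation under probabilistic error is therefore free whenever $\gamma\to\infty$. If $\gamma$ stays bounded, (13) below shows that every dominating estimator has an error of order $a$, with probability bounded away from zero, somewhere in $\mathcal F_1$.

For algebraic rates there is a simple criterion.

**Corollary 1.** *Suppose that, as $\epsilon\to0$, $\omega(\epsilon,\mathcal F_i)\asymp\epsilon^{q_i}$ and $\omega_+(\epsilon,\mathcal F_1,\mathcal F_2)\asymp\epsilon^{q_{12}}$, where $q_1\ge q_{12}\ge q_2>0$. Let $X_n$ be affine and rate-optimal in mean squared error over $\mathcal F_2$. Then*

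$$R_p(X_n)\asymp\begin{cases}n^{-pq_2/2},& q_{12}=q_2,\\[2pt] n^{-pq_1/2}+n^{q_2/2}(n\ln n)^{-(p+1)q_{12}/2},& q_{12}>q_2.\end{cases}$$

*In particular, a dominating estimator can attain the minimax rate $n^{-pq_1/2}$ over $\mathcal F_1$ if and only if*

$$(p+1)\,q_{12}\ \ge\ p\,q_1+q_2. \tag{9}$$

When the three exponents are distinct, adaptation is thus free up to the critical power $p=(q_{12}-q_2)/(q_1-q_{12})$. Beyond it the constraint (4) costs a power of $n$.

### 2.3. Example

In model (1) let $Tf=f(0)$. Let $F(\beta,\beta')$ consist of the nondecreasing functions that satisfy $|f(x)-f(y)|\le|x-y|^\beta$ on $[-\frac12,0]$ and the same condition with exponent $\beta'$ on $[0,\frac12]$. Classes of this kind appear in Cai and Low (2005b). For $1\ge\beta_1\ge\beta_2\ge\beta_3>0$ take

$$\mathcal F_1=F(\beta_1,\beta_2),\qquad \mathcal F_2=F(\beta_3,\beta_3).$$

With $q(\beta)=2\beta/(2\beta+1)$, the exponents are $q_1=q(\beta_1)$, $q_{12}=q(\beta_2)$ and $q_2=q(\beta_3)$.

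To see this, let $g\in\mathcal F_1$, $f\in\mathcal F_2$ and $\|f-g\|\le\epsilon$. Averaging over $[-h,0]$ and $[0,h]$ and using the monotonicity of $f$ gives

$$-h^{\beta_1}-\epsilon/\sqrt h\ \le\ f(0)-g(0)\ \le\ h^{\beta_2}+\epsilon/\sqrt h. \tag{10}$$

Optimizing $h$ bounds $\omega_+$. Averages over $[-h,0]$ bound the other two moduli in the same way.

For the lower bounds take $f(t)=(\Delta-(-t)_+^{\beta})_+$ and $g(t)=\min(t_+^{\beta'},\Delta)$ with $\Delta$ small. These functions differ by $\Delta$ at zero, and $\|f-g\|^2\le2\Delta^{2+1/\max(\beta,\beta')}$. The choices $(\beta,\beta')=(\beta_1,\beta_2)$, $(\beta_3,\beta_2)$ and $(\beta_3,\beta_3)$ give the three claims.

Now let $(\beta_1,\beta_2,\beta_3)=(1,\frac12,\frac14)$. Then $(q_1,q_{12},q_2)=(\frac23,\frac12,\frac13)$ and the critical power is $1$. The minimax affine estimator $X_n$ over $\mathcal F_2$ is therefore dominated by an estimator that is rate-optimal over $\mathcal F_1$ under absolute error. Under squared error,

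$$R_2(X_n)\asymp n^{-7/12}(\ln n)^{-3/4}.$$

This is far below the risk $n^{-1/3}$ of $X_n$ itself. It is also far above the minimax rate $n^{-2/3}$, which the estimator of Cai and Low (2005b) attains while remaining rate-optimal over $\mathcal F_2$.

## 3. Recentring confidence intervals

Condition (4) says that $\hat T\pm r$ covers $Tf$ at least as often as $X\pm r$, for every $r$ and $f$. In the setting of Corollary 1, the centre of the shortest affine fixed length interval of Donoho (1994), at any fixed $\alpha<\frac12$, is rate-optimal in mean squared error. The intervals about this centre can thus all be moved to one mean squared error adaptive estimator, with no loss of coverage anywhere, if and only if

$$3q_{12}\ge2q_1+q_2 .$$

The estimator that attains (7) is randomized, and we do not know whether randomization can always be avoided. The estimators in this section are not randomized. They are maxima and minima of affine estimators.

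### 3.1. Centres that adapt over a nested family

**Theorem 2.** *Let $\mathcal F_2$ be convex and let $X$ satisfy (6). Let $\mathscr G$ be any collection of convex subsets of $\mathcal F_2$ that is totally ordered by inclusion and has a common point. There is a nonrandomized $\hat T$ that dominates $X$ on $\mathcal F_2$ and satisfies*

$$\sup_{f\in\mathcal G}E_f|\hat T-Tf|^p\le C(p,\kappa)\,\omega_+^p\Big(\frac1{\sqrt n},\mathcal G,\mathcal F_2\Big)\qquad\text{for all }\mathcal G\in\mathscr G,\ p>0.$$

The constant does not depend on the size of the collection. By Theorem 1 the rate is best possible whenever the between-class modulus is comparable either to $a$ or to $\omega(1/\sqrt n,\mathcal G)$.

### 3.2. Example

Let $\mathcal F_2=F(\beta_0,\beta_0)$ and $n\ge8$. Take the local average $X=(Y(h)-Y(-h))/(2h)$ with $h=n^{-1/(2\beta_0+1)}$, for which (6) holds with $\kappa=\sqrt2$. By (10),

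$$\omega_+\big(1/\sqrt n,F(\beta,\beta),\mathcal F_2\big)\le2n^{-\beta/(2\beta+1)},\qquad\beta_0\le\beta\le1.$$

Theorem 2 gives one estimator that is rate-optimal over every $F(\beta,\beta)$, $\beta_0\le\beta\le1$, under every power loss. Any fixed length interval about $X$ may be moved to this estimator without reducing its coverage at any $f\in\mathcal F_2$.

### 3.3. One centre for all confidence levels

A gain is also available over the whole space. The half-length of an interval about $X$ grows linearly in $z_{\alpha/2}$, whereas the modulus typically grows more slowly.

**Theorem 3.** *Let $\mathcal F$ be convex, and let $X$ be affine with absolute bias at most $B$ on $\mathcal F$. There is a nonrandomized $\hat T$ that dominates $X$ on $\mathcal F$ and satisfies*

$$\sup_{f\in\mathcal F}P_f\Big(|\hat T-Tf|>2B+\omega\Big(\frac{z_{\alpha/2}}{\sqrt n},\mathcal F\Big)\Big)\le\alpha\qquad\text{for all }0<\alpha<1. \tag{11}$$

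*If domination is not required, there is an estimator $\hat T^*$, not depending on $n$, for which (11) holds without the term $2B$.*

Thus the absolute error of $\hat T^*$ is stochastically no larger than $\omega(|Z|/\sqrt n,\mathcal F)$, where $Z$ is standard normal. Equality holds when $\mathcal F=H$. The method of Devroye et al. (2016, Theorem 4.2) also produces one estimator for many confidence levels, but it loses constant factors and does not give domination.

## 4. Proofs

Write $\sigma=n^{-1/2}$, $\bar\Phi=1-\Phi$, and $\preceq$ for stochastic order. The first lemma is a form of the known bias–variance trade-off of Donoho (1994) and Cai and Low (2004). A short proof is included because the spaces need not be closed.

**Lemma 1.** *Let $\mathcal G\subset\mathcal F$ be nonempty and convex, and let $\epsilon>0$. There are affine estimators $U$ and $L$ with $E_fL\le Tf\le E_fU$ on $\mathcal F$ such that, for $A=U$ and $A=L$,*

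$$\sup_{g\in\mathcal G}|E_gA-Tg|+(\epsilon/\sigma)\,\mathrm{sd}(A)\le\omega_+(\epsilon,\mathcal G,\mathcal F).$$

*Proof.* Call the right-hand side $\omega_+$. In $H\times\mathbb R$ the convex set $\{(f-g,Tf-Tg):f\in\mathcal F,\ g\in\mathcal G\}$ does not meet the open convex set $\{(x,t):\|x\|<\epsilon,\ t>\omega_+\}$. Hence some nonzero functional $ct-\langle k,x\rangle$ is no larger on the first set than on the second.

Clearly $c\ge0$. Since the first set contains the origin, $c=0$ would force $k=0$. So we may take $c=1$, and then

$$\sup_{f\in\mathcal F}(Tf-\langle k,f\rangle)-\inf_{g\in\mathcal G}(Tg-\langle k,g\rangle)\le\omega_+-\epsilon\|k\|.$$

Take $U=\langle k,Y\rangle+\sup_{\mathcal F}(Tf-\langle k,f\rangle)$. The same argument for $-T$ gives $L$. ∎

**Lemma 2.** *Fix $f$. Let $A_0,\dots,A_m$ be affine estimators with $\mathrm{cov}(A_i,A_j)\ge\mathrm{var}(A_j)$ for $i<j$. Put $\hat T_0=A_0$. Suppose that, for each $j\ge1$, either*

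- *$E_fA_j\ge Tf$ and $\hat T_j=\min(\hat T_{j-1},A_j)$, or*
- *$E_fA_j\le Tf$ and $\hat T_j=\max(\hat T_{j-1},A_j)$.*

*Then $|\hat T_j-Tf|\preceq|\hat T_{j-1}-Tf|$ under $P_f$ for every $j$.*

*Proof.* By symmetry it is enough to treat a minimum. Let $u=E_fA_j-Tf\ge0$ and $\xi=A_j-E_fA_j$. If $\xi=0$ the claim holds pointwise.

Otherwise write $A_i=\rho_i\xi+A_i'$ for $i<j$, where $\rho_i\ge1$ and the $A_i'$ are jointly independent of $\xi$. Condition on the $A_i'$. Maxima and minima commute with a common shift, so

$$\hat T_{j-1}-Tf=\xi+D(\xi),\qquad \hat T_j-Tf=\xi+\min(D(\xi),u).$$

Here $D(x)$ is built from the functions $(\rho_i-1)x+A_i'-Tf$ by maxima and minima. It is therefore continuous and nondecreasing.

Fix $r\ge0$. The set $I=\{x:|x+D(x)|\le r\}$ is an interval of length at most $2r$. Its left endpoint is $x_0=-r-d$, where $d=D(x_0)$.

If $d\le u$, then $|x+\min(D(x),u)|\le r$ throughout $I$.

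If $d>u$, then $\min(D,u)=u$ on $[x_0,\infty)$, so $|x+\min(D(x),u)|\le r$ on $[-u-r,-u+r]$. Since $0\le u<d$, this interval is at least as probable for $\xi$ as $[-d-r,-d+r]$, which contains $I$. ∎

### Proof of Theorem 1

Positive constants $c,C$ depend only on $p$ and $\kappa$. Put $\ell=\ln\gamma\ge1$ and

$$\omega_1=\omega(\sigma,\mathcal F_1),\qquad w=\omega_+(\sigma,\mathcal F_1,\mathcal F_2),\qquad v=\omega_+(\sigma/\sqrt\ell,\mathcal F_1,\mathcal F_2).$$

Since $\mathcal F_2-\mathcal F_1$ is convex and contains zero, $w\le v\sqrt\ell$. Comparing the means of $X$ at two points gives $w\le(2\kappa+1)a$. Hence

$$\max(v,\omega_1)\le w\le(2\kappa+1)a,\qquad v/a\ge e^{-\ell}/\sqrt\ell\ge e^{-2\ell}. \tag{12}$$

**Lower bound.** Let $f,g\in\mathcal F_1$ with $\|f-g\|\le\sigma$. By the Neyman–Pearson lemma, any estimator errs by at least $|Tf-Tg|/2$, with probability at least $\bar\Phi(1/2)$, at one of these points. Hence $R_p(X)\ge c\,\omega_1^p$.

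Next choose $g\in\mathcal F_1$ and $f\in\mathcal F_2$ with $n\|f-g\|^2\le1/\ell$ and $|Tf-Tg|\ge v/2$. Let $\hat T$ dominate $X$, and let $A=\{|\hat T-Tf|\le v/4\}$. By (4), (6) and (12), $P_f(A)\ge cv/a$.

The $L_{1+\ell}(P_g)$ norm of $dP_f/dP_g$ is $\exp(\ell n\|f-g\|^2/2)\le e^{1/2}$. Hölder's inequality therefore gives $P_g(A)\ge(e^{-1/2}P_f(A))^{1+1/\ell}$. By (12), $(v/a)^{1/\ell}\ge e^{-2}$, so

$$P_g(|\hat T-Tg|\ge v/4)\ge P_g(A)\ge cv/a. \tag{13}$$

Thus $R_p(X)\ge cv^{p+1}/a$.

**Upper bound.** If $\gamma$ is at most a constant $\gamma_0(p,\kappa)$, then $v\ge ca$ and $X$ itself attains (7). We may therefore assume that $\gamma=a/w$ is as large as needed in terms of $p$ and $\kappa$. Set

$$b=\max(v,\omega_1),\qquad\tau=b\sqrt\ell,\qquad M=40\sqrt{p+2},\qquad\mu_0=16Mb\ell,\qquad\rho=32Mb.$$

Since $e^{-\ell}/\sqrt\ell\le b/a\le e^{-\ell}$, the ratios $\tau/a$ and $\mu_0/a$ tend to zero as $\gamma\to\infty$.

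The estimator will choose between two rules. The rule $\delta_1$ is accurate on $\mathcal F_1$ and dominates $X$ near $\mathcal F_1$. The rule $\delta_0$ dominates $X$ everywhere, by a margin that pays for choosing $\delta_1$ wrongly.

*Step 1: preliminary estimators.* Lemma 1 for $(\mathcal F_1,\mathcal F_2)$ with $\epsilon=\sigma/\sqrt\ell$ gives $U$ and $L$. Their standard deviations are at most $\tau$, and their absolute biases on $\mathcal F_1$ are at most $b$. Lemma 1 for $(\mathcal F_1,\mathcal F_1)$ with $\epsilon=\sigma$ gives an affine $V$ whose standard deviation and absolute bias on $\mathcal F_1$ are at most $\omega_1$.

Fix $f\in\mathcal F_2$, and let $\beta_U\ge0$, $\beta_L\le0$ and $\beta_V$ be the three biases at $f$. Put $\mu=\max(|\beta_U|,|\beta_L|,|\beta_V|)$, so that $\mu\le b$ on $\mathcal F_1$. The contrasts $D_+=U-V$ and $D_-=V-L$ have standard deviations at most $2\tau$. Their means $m_\pm$ sum to $|\beta_U|+|\beta_L|$, and

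$$|m_\pm|\le2\mu,\qquad\max(m_+,m_-)\ge\max(|\beta_V|,\ \mu/2). \tag{14}$$

By adding auxiliary noise, split $Y$ into three independent copies $Y^{(1)},Y^{(2)},Y^{(3)}$ that have noise level $\sqrt3\sigma$ and average $Y$. For any estimator $A$ write $Q_A(r)=P_f(|A-Tf|\le r)$. Note that

$$Q_X(r)\le P(a|Z|\le r)\le\min(r/a,1). \tag{15}$$

*Step 2: the choice between the rules.* Let $D_\pm^\circ=D_\pm-\lambda_\pm(X-V)$, with $\lambda_\pm$ chosen so that $\mathrm{cov}(D_\pm^\circ,X)=0$. Since $\mathrm{cov}(X-V,X)\ge a^2/2$, we have $|\lambda_\pm|\le4\tau/a$. Therefore

$$\mathrm{sd}\big(D_\pm^\circ(Y^{(1)})\big)\le8\sqrt3\,\tau\le14\tau,\qquad|E_fD_\pm^\circ-m_\pm|\le4\kappa\tau+\mu/4.$$

Let $\mathcal A$ be the event that both $|D^\circ_\pm(Y^{(1)})|\le Mb\ell$, and let $\pi=P_f(\mathcal A)$.

On $\mathcal F_1$ both means are at most $Mb\ell/2$ in absolute value. Hence

$$1-\pi\le4\exp(-M^2\ell/1568)\le4\gamma^{-p-2},\qquad f\in\mathcal F_1. \tag{16}$$

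If $\mu>\mu_0$, then by (14) one of the means is at least $\mu/4-4\kappa\tau\ge Mb\ell+\mu/8$. Hence

$$\pi\le\exp(-c\mu^2/\tau^2),\qquad\mu>\mu_0. \tag{17}$$

Both rules will depend only on $X$, $Y^{(2)}$, $Y^{(3)}$ and further independent auxiliary variables. The normal variables $D_\pm^\circ(Y^{(1)})$ are uncorrelated with $X$, $Y^{(2)}$ and $Y^{(3)}$, so $\mathcal A$ is independent of both rules. The estimator $\hat T=\delta_1 1_{\mathcal A}+\delta_0 1_{\mathcal A^c}$ therefore has

$$Q_{\hat T}=\pi Q_{\delta_1}+(1-\pi)Q_{\delta_0}. \tag{18}$$

*Step 3: the rule $\delta_0$.* Let $\tilde U=U(Y^{(2)})+aZ'$, with $Z'$ an auxiliary standard normal variable. Put

$$t=\frac{\mathrm{cov}(X,X-\tilde U)}{\mathrm{var}(X-\tilde U)},\qquad U_0=(1-t)(X+\kappa a)+t\tilde U,\qquad\delta_0=\min(X,U_0).$$

Here $t=\frac12+O(\tau/a)$. Thus $u=E_fU_0-Tf$ lies in $[0,2\kappa a+\mu]$.

Let $\xi=U_0-E_fU_0$ and $D=X-Tf-\xi$. By the choice of $t$ these normal variables are independent. Their variances are $a^2(\frac12+O(\tau/a))$, so both standard deviations lie in $[a/2,a]$. Also $|E_fD|\le\kappa a$, and $\delta_0-Tf=\xi+\min(D,u)$.

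The function $h(d)=P(|\xi+d|\le r)$ decreases for $d\ge0$. Therefore

$$Q_{\delta_0}(r)-Q_X(r)=E\big[(h(u)-h(D))1(D>u)\big]\ge P(D>u+a)\,\{h(u)-h(u+a)\}.$$

If $\varphi$ is the density of $\xi$, then $-h'(d)=\varphi(d-r)\{1-\exp(-2rd/\mathrm{var}\,\xi)\}$. For $d\in[u+a/2,u+a]$ the second factor is at least $1-e^{-r/a}$. Integrating over this range gives

$$Q_{\delta_0}(r)-Q_X(r)\ge c\,\min(r/a,1)\exp\{-C(\mu^2+r^2)/a^2\}. \tag{19}$$

*Step 4: the rule $\delta_1$.* Add independent centred normal noise to $D_\pm(Y^{(2)})$ to obtain $S_\pm$ with standard deviation exactly $4\tau$. Define $z$ by $\bar\Phi(z)=400Mb/a$. Since $z^2/(2\ell)\to1$, we may assume $\sqrt\ell\le z\le2\sqrt\ell$. Let $\eta$ be an auxiliary variable with density proportional to $e^{-|x|/\rho}$ on $[-2\mu_0,2\mu_0]$. Set

$$J=1\{\max(S_+,S_-)>4\tau z\},\qquad\delta_1=V(Y^{(3)})+J\eta.$$

We need two bounds on $P_f(J=1)$. The normal hazard rate is at most $z+1$ on $(-\infty,z]$, so (14) gives

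$$P_f(J=1)\le2\bar\Phi\big(z-1/(2\sqrt\ell)\big)\le Cb/a,\qquad f\in\mathcal F_1. \tag{20}$$

In the other direction, concavity of $\ln\bar\Phi$ and the bound $\bar\Phi(z)\le\frac12e^{-z^2/2}$ give

$$\bar\Phi(z-x)\ge\bar\Phi(z)\exp\{z\min(x,z)/2\},\qquad x\ge0.$$

Put $\Delta=|\beta_V|$ and take $x=\Delta/(4\tau)$. The exponent is at least $\min\{\Delta/(8b),\ell/2\}$, which is at least $\Delta/\rho$ when $\Delta\le\mu_0$. By (14),

$$P_f(J=1)\ge(400Mb/a)\,e^{\Delta/\rho},\qquad\mu\le\mu_0. \tag{21}$$

*Step 5: domination.* Let $N=V(Y^{(3)})-E_fV$, whose standard deviation is at most $\sqrt3\,b$. Put $r_0=6\max(\mu,\mu_0)$. Then $|\delta_1-Tf|\le r_0/2+|N|$. For $r\ge r_0$ it follows that

$$Q_{\delta_1}(r)\ge P(|N|\le r/2)\ge P(a|Z|\le r)\ge Q_X(r).$$

With (18) and (19), this proves (4) for $r\ge r_0$. Now let $r<r_0$.

Suppose first that $\mu\le\mu_0$. It is enough to show that $Q_{\delta_1}(r)\ge r/a$. The variables $N$, $J$ and $\eta$ are independent, and $P(|N|\le\rho/2)\ge\frac12$. On the event $|N|\le\rho/2$, the point $-\beta_V-N$ lies in

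$$I=[-\Delta-\rho,\ \Delta+\rho]\subset[-2\mu_0,2\mu_0].$$

On $I$ the density of $\eta$ is at least $e^{-\Delta/\rho}/(2e\rho)$. If $r\le\Delta+\rho$, the $r$-neighbourhood of that point meets $I$ in length at least $r$. By (21),

$$Q_{\delta_1}(r)\ge\frac12\cdot\frac{400Mb}{a}\cdot\frac{r}{2e\rho}=\frac{400}{128e}\cdot\frac ra\ge\frac ra.$$

If $r>\Delta+\rho$, then

$$Q_{\delta_1}(r)\ge P(|N|\le\rho/2)\,P(|\eta|\le\rho/2)\ge\tfrac16\ge6\mu_0/a\ge r/a.$$

Suppose next that $\mu>\mu_0$, so that $r<6\mu$. By (15), (18) and (19),

$$Q_{\hat T}(r)-Q_X(r)\ge\min(r/a,1)\,\big\{(1-\pi)\,c\,e^{-C\mu^2/a^2}-\pi\big\}.$$

Now apply (17). Since $\mu^2/\tau^2\ge256M^2\ell$ and $\tau/a\to0$, the term in braces is positive for large $\gamma$, uniformly in $\mu>\mu_0$. Thus $\hat T$ dominates $X$ on $\mathcal F_2$.

*Step 6: the risk.* Let $f\in\mathcal F_1$. By (19), $E_f|\delta_0-Tf|^p\le E_f|X-Tf|^p\le Ca^p$. Also $E|\eta|^p\le Cb^p$. Hence (16) and (20) give

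$$E_f|\hat T-Tf|^p\le C\big(\omega_1^p+b^{p+1}/a+a^p\gamma^{-p-2}\big).$$

Since $\omega_1\le a$, the middle term is at most $\omega_1^p+v^{p+1}/a$. The last term equals $w^{p+1}/(a\gamma)$, which is at most $Cv^{p+1}/a$ because $w\le v\sqrt\ell$. This proves (7).

Finally, (16) and (20) show that on $\mathcal F_1$ we have $\hat T=V(Y^{(3)})$ with probability at least $1-C/\gamma$. This gives (8), which is trivial for $\gamma\le\gamma_0$. ∎

### Proof of Corollary 1

Let $B_n$ be the maximum absolute bias of $X_n$ on $\mathcal F_2$ and $a_n$ its standard deviation. Both are $O(\sigma^{q_2})$. Comparing means gives $\omega(K\sigma,\mathcal F_2)\le2B_n+Ka_n$ for every $K>0$. A sufficiently large fixed $K$ shows that $a_n\asymp\sigma^{q_2}$.

Hence (6) holds with a fixed $\kappa$ for large $n$, and Theorem 1 gives (5). Moreover $\gamma$ is bounded if $q_{12}=q_2$, while $\ln\gamma\asymp\ln n$ if $q_{12}>q_2$. Substitution in (7) gives the stated rates, and comparing exponents gives (9). ∎

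### Proof of Theorem 2

For $j\ge1$ put $w_j=4^{-2j-1}a$. Let $\mathcal G_j$ be the union of those $\mathcal G\in\mathscr G$ with $\omega_+(\sigma,\mathcal G,\mathcal F_2)\le w_j$. It is convex and obeys the same bound. If $g_0$ is a common point of $\mathscr G$, then $\omega_+(\sigma,\{g_0\},\mathcal F_2)>0$. So the nonempty sets are $\mathcal G_1,\dots,\mathcal G_m$ for some finite $m\ge0$.

Let $U_j$ and $L_j$ be given by Lemma 1 for $(\mathcal G_j,\mathcal F_2)$ with $\epsilon=\sigma$. With $\lambda_i=4^{-i}$, define $A_0=X$ and

$$A_{2j-1}=(1-\lambda_{2j-1})U_j+\lambda_{2j-1}(X+\kappa a),\qquad A_{2j}=(1-\lambda_{2j})L_j+\lambda_{2j}(X-\kappa a).$$

Then $E_fA_{2j}\le Tf\le E_fA_{2j-1}$ on $\mathcal F_2$.

Mixing in $X$ creates the covariance ordering needed in Lemma 2. Indeed $\mathrm{sd}(A_i-\lambda_iX)\le\lambda_ia/4$, so for $i<k$,

$$\mathrm{cov}(A_i,A_k)\ge\tfrac7{16}\lambda_i\lambda_ka^2\ge\tfrac74\lambda_k^2a^2\ge\tfrac{25}{16}\lambda_k^2a^2\ge\mathrm{var}(A_k).$$

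Put $\hat T_0=X$, $\hat T_j=\max\{A_{2j},\min(A_{2j-1},\hat T_{j-1})\}$ and $\hat T=\hat T_m$. By Lemma 2, $|\hat T-Tf|\preceq|\hat T_j-Tf|$ for all $j$ and all $f\in\mathcal F_2$. The case $j=0$ is domination.

Now let $\mathcal G\in\mathscr G$ and $w=\omega_+(\sigma,\mathcal G,\mathcal F_2)$. If $w>w_1=a/64$, the risk bound follows from domination and (6).

Otherwise take the largest $j$ with $w\le w_j$. Then $w_j<16w$ and $\mathcal G\subset\mathcal G_j$. On $\mathcal G$, both $A_{2j-1}$ and $A_{2j}$ have absolute bias at most $(1+32\kappa)w_j$ and standard deviation at most $17w_j$. Since $\hat T_j$ lies between them, the bound follows. ∎

### Proof of Theorem 3

Let $K_s$ be the set of $k\in H$ for which the oscillation of $f\mapsto Tf-\langle k,f\rangle$ over $\mathcal F$ is at most $s$. These sets are closed, convex and increasing in $s$. Let $S$ be the set of rational $s\ge0$ with $K_s$ nonempty, and let $k_s$ be the element of $K_s$ of smallest norm. The projection inequality gives

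$$\langle k,k_s\rangle\ge\|k_s\|^2\qquad\text{for all }k\in K_s. \tag{22}$$

Lemma 1 with $\mathcal G=\mathcal F$ gives

$$\inf_{s\in S}\,(s+\epsilon\|k_s\|)\le\omega(\epsilon,\mathcal F). \tag{23}$$

Let $U_s=\langle k_s,Y\rangle+\sup_{\mathcal F}(Tf-\langle k_s,f\rangle)$, and define $L_s$ likewise with the infimum. Then $E_fL_s\le Tf\le E_fU_s$ on $\mathcal F$, and $0\le U_s-L_s\le s$. Define

$$\hat T^*=\inf_{t\in S}\ \max\Big(U_t,\ \sup_{s\in S,\ s>t}L_s\Big).$$

This estimator does not involve $n$.

Restrict $t$ to a finite set $S_1$ and $s$ to a finite set $S_2\supset S_1$. The restricted estimator can be computed recursively. Start from $U_{\min S_1}$ and run upwards through the larger $s\in S_2$. At each $s$, take the minimum with $U_s$ if $s\in S_1$, and then the maximum with $L_s$.

By (22), Lemma 2 applies to this recursion. After step $t\in S_1$ the current value lies in $[L_t,U_t]$. Hence the final absolute error is $\preceq t+\sigma\|k_t\|\,|Z|$.

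Let $S_2\uparrow S$ and then $S_1\uparrow S$. Both limits are monotone, and Fatou's lemma preserves the stochastic bound. Thus, for every $t\in S$,

$$P_f\big(|\hat T^*-Tf|>t+\sigma z_{\alpha/2}\|k_t\|\big)\le\alpha.$$

Taking the infimum over $t$ and using (23) proves the claim for $\hat T^*$.

For $\hat T$, replace $S$ by $S'=S\cap[2B,\infty)$ and start the recursion at $X$. The limit is

$$\hat T=\min\Big\{\max\big(X,\ \sup_{s\in S'}L_s\big),\ \inf_{t\in S'}\max\big(U_t,\ \sup_{s\in S',\ s>t}L_s\big)\Big\}.$$

The vector $k$ defining $X$ lies in $K_s$ for all $s\in S'$. So (22) and Lemma 2 give the same stochastic bounds for $t\in S'$, and also $|\hat T-Tf|\preceq|X-Tf|$. Since $\|k_s\|$ is nonincreasing in $s$, passing from $S$ to $S'$ raises the infimum in (23) by at most $2B$. This proves (11). ∎
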